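# Exact learning dynamics in scalar extremum seeking with sinusoidal dithers

Claude

*Autonomous unpublished manuscript*

*A variational formula and the depth of the local minima that survive*

**Abstract.** We study scalar extremum seeking with a static $\mathcal C^1$ objective function and two $\mathcal C^1$ vector fields without a common zero. Wildhagen, Michalowsky, Feiling and Ebenbauer described the step over one dither period $T$ as an averaged gradient with a remainder $\mathcal O(T^2)$, and suggested that long periods even out local minima. For the standard sinusoidal dithers, we replace this approximation by a formula that is exact for every $T$: the motion is determined by a supremum of penalized averages of the gradient. We also give closed-form approximations with explicit errors for short and for long periods. For long periods, the periodic solutions in a given compact interval are classified completely. A local minimum survives exactly when its depth is at least $\pi$, where depth is measured by the angle through which the pair of vector fields turns. Finally, we determine the smallest period that evens out all ripples of a given depth on a slope of given steepness.

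## 1 Introduction

Extremum seeking (ES) minimizes a function $F$ of which only measured values are available. A widely used form, introduced in [4], is

$$\dot x=g_1(F(x))\,u_1(t)+g_2(F(x))\,u_2(t),\tag{1}$$

with dithers $u_1,u_2$ of period $T=2\pi/\omega$. The samples $x(0),x(T),x(2T),\dots$ form the *learning dynamics* (LD). In the scalar case, they are a gradient descent on an effective objective $L_\omega$, which differs from $F$.

The classical results [2, 3, 4] establish stability through averaging or Lie bracket approximations. A description of the individual step was obtained in [5] by needle variations and generalized in [1]. For bounded dithers with certain symmetries, Theorem 1 of [1] states that

$$x(T)=x(0)-\int_0^{T/2}\!u_2(t)\int_t^{T/2-t}\!F'(x^*(\tau))\,\Phi(0,\tau)\,u_1(\tau)\,[g_1,g_2](F(x^*(\tau)))\,d\tau\,dt+\mathcal O(T^2).\tag{2}$$

Here $x^*$ solves (1) with $u_2=0$, and $\Phi$ is the state transition of the linearization along $x^*$. On this basis, [1] suggested that large $T$ may even out local minima, and asked whether $L_\omega$ can be convex although $F$ is not.

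Later work carried high-frequency expansions to higher order [7] and to nonsmooth systems [8]. For the classical demodulation scheme, convergence despite local minima was proved in [6, 9, 10] under a sufficiently small adaptation gain. Its averaged system descends a smoothing of $F$ by a semicircle kernel, see [10]. In [11], return maps are used to prove uniqueness of an attracting periodic solution for unimodal objectives and small gain. These descriptions rely on a small parameter, and so does (2), whose remainder gives no control for large $T$. To our knowledge, it has remained open which local minima a long period removes.

The main contribution of this paper is a description of the LD of (1) that needs no small parameter. We assume that $x$ is scalar, that the data are $\mathcal C^1$, and that $g_1,g_2$ have no common zero. The results are of three kinds.

First, for the standard sinusoidal dithers we obtain a variational formula without remainder, valid for every $T$ (Theorem 1). It involves no auxiliary differential equation. We complement it by closed forms for short periods (Proposition 1) and long periods (Theorem 2). The error of the former does not depend on the curvature of $F$, and that of the latter does not depend on any derivative of $F$.

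Second, we classify the periodic solutions in a compact interval for all large $T$ (Theorem 3). The relevant height of a barrier between two values $F_1<F_2$ is

$$\int_{F_1}^{F_2}\frac{[g_1,g_2](F)}{g_1(F)^2+g_2(F)^2}\,dF .$$

Every well of depth at least $\pi$ in this sense produces exactly one local minimum of $L_\omega$, and shallower wells produce none. No genericity assumption is needed.

Third, for sinusoidal dithers we compute the exact worst-case period required to overcome ripples of depth less than $\pi$ (Theorem 4). A monotone barrier of height $\pi$ is overcome at no period at all (Proposition 2).

Theorems 2 and 3 hold for a wider class of rotating dithers, which need not have the symmetries of [1]. Some dithers admitted in [1], such as square waves, are not covered here.

Several ingredients have precedents. Our normal form is the bounded ES law of [12]. For long periods, the objective locks onto a ramp. This is the mechanism of sliding mode ES [13], for which the passage of small local extrema has been observed as well [14]. Writing a convex differential equation as a supremum of linear ones is the quasilinearization of [15]. The running maximum in Theorem 2 is Skorokhod's reflection map [16]. The notion of depth is familiar from simulated annealing [17] and from the $h$-extrema of [18].

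Section 2 collects the tools, and Section 3 contains the problem statement and the results. Section 4 evaluates them on examples, and Section 5 gives a summary. The proofs are in the Appendix.

## 2 Preliminaries and Methods

### 2.1 Notation

A prime denotes the derivative of a function of one variable, and $[g_1,g_2]=g_2'g_1-g_1'g_2$. We write $|J|$ for the Lebesgue measure of $J\subset\mathbb R$ and $\overline J$ for its closure. A periodic solution always has the period of its equation.

### 2.2 Period Map

Consider a scalar time-periodic equation $\dot x=f(t,x)$ with $f$ and $\partial f/\partial x$ continuous. Its period map is increasing and $\mathcal C^1$. The derivative of this map is the exponential of the integral of $\partial f/\partial x$ along the solution over one period. At a fixed point, it is called the *multiplier*. The iterates of an increasing map are monotone. Hence every solution that stays in a compact subset of the domain converges to a periodic solution; see also [11, Theorem 1].

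### 2.3 Phase Equation and Strokes

Let $Y$ be an open interval, $H\in\mathcal C^1(Y)$ and $r>0$. Let $R$ be continuous and $2\pi$-periodic with $1\le R\le\bar R$. We consider

$$\frac{dy}{ds}=rR(s)\sin\big(s+H(y)\big).\tag{3}$$

The *phase* $\theta(s)=s+H(y(s))$ satisfies

$$\theta'=1+rR(s)H'(y)\sin\theta .\tag{4}$$

It can therefore cross multiples of $\pi$ only upwards. These crossings are the *turning points* of $y$. They divide a solution into *strokes*, on which $y$ alternately increases and decreases. A stroke is *complete* if it starts and ends at turning points.

For times $s_1<s_2$ within one stroke,

$$H(y(s_2))-H(y(s_1))=\theta(s_2)-\theta(s_1)-(s_2-s_1)<\pi .\tag{5}$$

The supremum of the left-hand side over $s_1\le s_2$ is the *climb* of the stroke. A stroke that stays in a compact subset of $Y$ must end, because $s=\theta-H(y)$ is bounded on it. The phase of a periodic solution gains $2\pi$ per period, so such a solution has exactly two strokes per period.

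The substitution $\tilde y=-y$, $\tilde H(\tilde y)=H(-\tilde y)-\pi$ preserves the form of (3) and exchanges the directions. Adding a multiple of $2\pi$ to $H$ changes nothing. It thus suffices to study a *normalized stroke*, which moves to the right from $y(s_0)=y_0$ with

$$\theta_0=s_0+H(y_0)\in[0,\pi).$$

Let $\sigma(z)$ be the time at which it reaches $z$, and let $\vartheta(z)=\sigma(z)+H(z)$. In the interior of the stroke, $0<\vartheta<\pi$ and

$$\sigma'=\frac{1}{rR(\sigma)\sin\vartheta}.\tag{6}$$

Since $\sigma$ is increasing, continuous, and $\mathcal C^1$ in the interior, both $\sigma$ and $\vartheta$ are absolutely continuous up to the end points.

If $R\equiv1$, then $c=-\cos\theta$, regarded as a function of position along a stroke, obeys

$$c'=\frac1r\pm H'\sqrt{1-c^2}.\tag{7}$$

The upper sign applies to rightward and the lower sign to leftward strokes.

## 3 Main Results

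### 3.1 Scalar Extremum Seeking

Consider (1) on an open interval, with $F,g_1,g_2\in\mathcal C^1$ and $u_i(t)=\sqrt\omega\,w_i(\omega t)$. The following assumptions hold throughout.

- *A1:* The functions $g_1$ and $g_2$ have no common zero.
- *A2:* The dither rotates: $(w_1,w_2)=\nu\,(\sin\beta,\cos\beta)$, where $\nu>0$ is continuous and $2\pi$-periodic, $\beta\in\mathcal C^1$, $\beta'>0$, and $\beta(\tau+2\pi)=\beta(\tau)+2\pi$.

**Remark 1.** *A1* holds whenever $[g_1,g_2]$ does not vanish. *A2* holds for triangle waves in quadrature and for the standard dithers

$$u_1(t)=\sqrt\omega\sin(\omega t),\qquad u_2(t)=\sqrt\omega\cos(\omega t).\tag{8}$$

Any two linearly independent sinusoids of frequency $\omega$ reduce to (8) by a linear recombination of $g_1$ and $g_2$.

By *A1*, we can write $(g_1,g_2)=\rho\,(\cos\psi,\sin\psi)$ with $\rho>0$ and $\rho,\psi\in\mathcal C^1$. Set

$$y=\int^x\frac{dv}{\rho(F(v))},\qquad H(y)=\psi(F(x)),\qquad s=\beta(\omega t).\tag{9}$$

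The addition theorem turns (1) into (3). With $\kappa=\min(\nu/\beta')$, the coefficients are $r=\kappa\sqrt{T/(2\pi)}$ and $R\circ\beta=\nu/(\kappa\beta')$. For the dithers (8), we have $R\equiv1$ and $T=2\pi r^2$. Note that $H$ and $R$ do not depend on $T$, and that

$$H'(y)\,dy=\frac{[g_1,g_2](F)}{g_1(F)^2+g_2(F)^2}\,F'(x)\,dx .\tag{10}$$

Thus $H$ and $F$ have corresponding minimizers when the bracket is positive.

Let $P:x(0)\mapsto x(T)$ be the period map. Up to its sign convention, the effective objective of [1] is defined by

$$P(x)=x-L_\omega'(x).\tag{11}$$

Critical points of $L_\omega$ are the initial values of periodic solutions, and $L_\omega''=1-P'$.

Our first result uses the elementary function

$$\Lambda(\xi)=\min_{0<\phi<\pi}\Big(\xi\phi+\frac1{\sin\phi}\Big),\qquad \xi\in\mathbb R.\tag{12}$$

As $1/\sin$ is strictly convex, the minimizer is characterized by $\xi=\cos\phi/\sin^2\phi$, that is, by $\cos\phi=2\xi/(1+\sqrt{1+4\xi^2})$.

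**Theorem 1.** *Consider the dithers (8), any $T>0$, and a normalized stroke. For $z\in Y$ with $z>y_0$, define*

$$V(z)=\sup_k\left\{k(y_0)\,\theta_0+\int_{y_0}^z k\,H'\,dy+\frac1r\int_{y_0}^z k\,\Lambda\Big(\frac{rk'}{k}\Big)\,dy\right\},\tag{13}$$

*where $k$ ranges over the positive Lipschitz functions on $[y_0,z]$ with $k(z)=1$. The stroke ends at the smallest $b>y_0$ with $V(b)\ge\pi$. If there is no such point, it traverses the rest of $Y$. Every point $z>y_0$ of the stroke is reached exactly at the time*

$$\sigma(z)=V(z)-H(z).$$

The proof is given in Appendix 6.1. The next stroke is described by the mirrored formula with $\theta_0=0$. If the solution exists on $[0,T]$, only finitely many strokes occur there. Hence Theorem 1 determines $x(T)$, and with it $L_\omega'$, without a remainder.

By (10), the first integral in (13) is a weighted average of the gradient of $F$. The second integral is a penalty on the weight $k$ and does not contain $H$. Whereas (2) prescribes one weight, the true dynamics optimize over all weights. Every particular $k$ yields a rigorous lower bound on the passage time.

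The supremum is not a closed form in general, so we now give closed forms for the two extreme regimes. For short periods, the weight is the semicircle known from the classical scheme [10].

**Proposition 1.** *Consider the dithers (8). Let $Y=\mathbb R$, $|H'|\le M$ and $rM<1$. Then consecutive left turning points $a,a^+$ satisfy*

$$\left|\,a^+-a+\frac T2\int_{-1}^1\frac2\pi\sqrt{1-v^2}\;H'(a+r+rv)\,dv\,\right|\le\frac{6\pi M^2r^3}{1-rM}.\tag{14}$$

The proof is in Appendix 6.2. The order $T^{3/2}$ of this error is weaker than the order stated in (2) for a fixed function. However, it is uniform over all objectives with a given slope bound, including those with features as narrow as the dither amplitude. Example 3 shows that (2) has no such uniformity.

For long periods, averaging is replaced by a running minimum. For a normalized stroke, define

$$\sigma_\infty(z)=\max\Big\{s_0,\,-\min_{[y_0,z]}H\Big\},\qquad \Delta(z)=\max_{[y_0,z]}\,(\sigma_\infty+H).\tag{15}$$

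Both functions are independent of $T$. If $\theta_0=0$, then $\Delta(z)$ is the largest increase $H(y_2)-H(y_1)$ with $y_0\le y_1\le y_2\le z$.

**Theorem 2.** *For every $T>0$, a normalized stroke has the following properties.*

*(i) If it ends at $b$, then $\Delta(b)<\pi$ and*

$$b-y_0\ \ge\ 2r\Big(1-\sin\frac{\Delta(b)}2\Big).\tag{16}$$

*For a complete stroke, $\Delta(b)$ is its climb.*

*(ii) Let $z\in Y$ and $\varepsilon>0$ satisfy $0<z-y_0\le r(1-\cos\varepsilon)$ and $\Delta(z)+2\varepsilon\le\pi$. Then the stroke reaches $z$, and*

$$\sigma_\infty(z)<\sigma(z)\le\sigma_\infty(z)+\varepsilon .\tag{17}$$

The proof is in Appendix 6.3. For a fixed $z$ with $\Delta(z)<\pi$, part (ii) applies for large $T$ with $\varepsilon=\mathcal O(T^{-1/4})$.

To read off $x(T)$, let the stroke start at $t=0$. Let $\zeta(\lambda)$ be the first point to the right of $y_0$ at which $H=-s_0-\lambda$. If $\zeta(2\pi)$ exists and (ii) applies there, then

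$$\zeta(2\pi-\varepsilon)\ \le\ y(s_0+2\pi)\ <\ \zeta(2\pi).\tag{18}$$

One step of the LD thus leads to the first point on a prescribed lower level, and it skips all shallow minima on the way. In contrast to (2), the error decreases as $T$ grows.

**Remark 2.** Long periods do not make $L_\omega$ convex in general. Take (8), $(g_1,g_2)=(\cos F,\sin F)$ and $F(x)=-x$. Then $P(x+2\pi)=P(x)+2\pi$, so $P'$ has mean one. By (18), $P(x)\to2\pi$ for all $x\in(-\pi,0]$ as $T\to\infty$. Hence $L_\omega''$ changes sign for large $T$, although $F$ is linear. We therefore ask how many local minima $L_\omega$ has.

### 3.2 Non-Convex Objective Functions

**Definition 1.** A *well* is an interval $W=(p,q)$ with $[p,q]\subset Y$ such that

$$H(p)=H(q)=\pi+\min_W H\qquad\text{and}\qquad H<H(p)\ \text{ on } W.$$

A *hill* is a well of $-H$.

Thus a local minimizer is the bottom of a well exactly when, on both sides, $H$ rises by $\pi$ before it takes a smaller value.

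**Theorem 3.** *Let $K\subset Y$ be a compact interval. There is a $T_0$ such that the following holds for all $T\ge T_0$.*

*(i) Every well $W$ with $\overline W\subset K$ contains exactly one periodic solution. It passes through all minimizers of $H$ on $W$, and its multiplier is at most $e^{-\pi^2r/|W|}$.*

*(ii) Every hill $W$ with $\overline W\subset K$ contains exactly one periodic solution. Its multiplier is at least $e^{\pi^2r/|W|}$.*

*(iii) There are no other periodic solutions with range in $K$.*

*The solutions in (i) and (ii) correspond to nondegenerate local minima and maxima of $L_\omega$, respectively. As $T\to\infty$, their turning points converge to the end points of $W$.*

**Corollary 1.** *Let $H$ tend to $+\infty$ at both ends of $Y$. If there is only one well, then for every compact set of initial values and all sufficiently large $T$, the solutions converge to one and the same periodic solution. This solution passes through all global minimizers of $H$. If there are several wells, then for all sufficiently large $T$ there are several asymptotically stable periodic solutions with disjoint ranges.*

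Both statements are proved in Appendix 6.4. They also show the price of a long period: the depth $\pi$ that is evened out equals the limiting size of the remaining oscillation of $H$.

The number $T_0$ is obtained by compactness and is not explicit. The next two results are non-asymptotic.

**Proposition 2.** *Consider the dithers (8). Let $H$ be nonincreasing on $[p,q]\subset Y$ with $H(p)-H(q)\ge\pi$. Then, for every $T>0$, no solution with $y_0\ge q$ ever reaches $p$.*

For $\Delta,D>0$, let $\mathcal S(\Delta,D)$ be the class of all $H\in\mathcal C^1(\mathbb R)$ with the following two properties:

- $H(y_1)-H(y_2)\le\Delta$ whenever $y_1<y_2$;
- every closed interval of length $D$ contains points $y_1<y_2$ with $H(y_2)-H(y_1)\ge\pi$.

These functions are slopes that descend to the left and carry ripples of depth at most $\Delta$.

**Theorem 4.** *Consider the dithers (8) and $Y=\mathbb R$. All solutions of (3) tend to $-\infty$ for all $H\in\mathcal S(\Delta,D)$ if and only if*

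$$\Delta<\pi\qquad\text{and}\qquad T\ \ge\ \frac{\pi D^2}{2\,\big(1-\sin(\Delta/2)\big)^2}.\tag{19}$$

*If (19) holds and $H$ has the two properties only on a half-line $[\alpha,\infty)$, then no solution remains in this half-line.*

Proposition 2 and Theorem 4 are proved in Appendix 6.5.

**Remark 3.** The multidimensional scheme of [1] applies the scalar dithers to one coordinate per period, while the other coordinates stay constant. Theorems 1 and 2, applied to the restriction of $F$ to the active coordinate, therefore describe each of its steps. We do not claim a multidimensional version of Theorem 3.

## 4 Analytical Evaluation

The following examples use the dithers (8). They are consequences of the results above and involve no simulation.

**Example 1.** Take the bounded vector fields $(g_1,g_2)=(\cos\gamma F,\sin\gamma F)$ with $\gamma>0$, so that $y=x$ and $H=\gamma F$. Let $F(x)=\frac12x^2+h(x)$, where $h\in\mathcal C^1$ is arbitrary with $0\le h\le A$. On $[0,\infty)$, the two properties hold with $\Delta=\gamma A$ and $D^2=2(\pi+\gamma A)/\gamma$. The negative half-line is treated by reflection. Hence, if

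$$\gamma A<\pi\qquad\text{and}\qquad T\ge\frac{\pi(\pi+\gamma A)}{\gamma\,(1-\sin(\gamma A/2))^2},$$

every solution reaches $x=0$, regardless of the number and steepness of the ripples.

By (5), a stroke through $0$ ends at a distance less than $D$ from $0$. By (16), the next stroke passes through $0$ again. So $F(x(t))<F(0)+\pi/\gamma$ from then on. If instead $\gamma A>\pi$, a sufficiently steep drop of $h$ creates the barrier of Proposition 2, and no period overcomes it.

**Example 2.** Take $(g_1,g_2)=\sqrt F\,(\cos\ln F,\sin\ln F)$, which are vector fields of the type studied in [19, 20]. Let $F\in\mathcal C^1$ satisfy only

$$\mu_1x^2\le F(x)\le\mu_2x^2,\qquad 0<\mu_1<\mu_2 .$$

On $x>0$ we have $H=\ln F$, $dy=dx/\sqrt F$ and $Y=\mathbb R$. Put $\Delta=\ln(\mu_2/\mu_1)$. For $0<x_1<x_2$,

$$H(y_2)-H(y_1)\ge2\ln(x_2/x_1)-\Delta\ge2\sqrt{\mu_1}\,(y_2-y_1)-\Delta .$$

Thus $H\in\mathcal S(\Delta,D)$ with $D=(\pi+\Delta)/(2\sqrt{\mu_1})$. The same holds on $x<0$ after reflection. If

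$$\frac{\mu_2}{\mu_1}<e^\pi\qquad\text{and}\qquad T\ge\frac{\pi(\pi+\Delta)^2}{8\mu_1(1-\sin(\Delta/2))^2},$$

then every solution converges to the global minimizer $0$ itself, even if $F$ has infinitely many local minima.

The constant $e^\pi$ cannot be increased. For $\mu_2/\mu_1>e^\pi$, the function $F$ may drop monotonically by a factor $e^\pi$ between the two parabolas. Proposition 2 then excludes global convergence for every $T$.

**Example 3.** Take $(g_1,g_2)=(F,-1)$, which is the type of system simulated in [1]. Here $\psi=\arctan F-\pi/2$ ranges over an open interval of length $\pi$, so there are no wells or hills. By Theorem 3, no periodic solution stays in a given compact interval once $T$ is large.

For short periods, let $F(x)=rf(x/r)$, where $f$ is smooth, $f'$ is bounded, and $f(v)=v^3$ for $|v|\le2$. The slope bound of $F$ does not depend on $T$. For $x(0)=0$ we have $x^*\equiv0$ and $F'(0)=0$, so the integral in (2) vanishes.

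On the other hand, $v=x/r$ satisfies $dv/ds=rf(v)\sin s-\cos s$. Hence $v=-\sin s+\mathcal O(r)$ on $[0,2\pi]$, and

$$x(T)=-r^2\int_0^{2\pi}\sin^4s\,ds+\mathcal O(r^3)=-\tfrac38T+\mathcal O(T^{3/2}).$$

On this family, the entire step is contained in the remainder of (2). The semicircle average of $-\frac T2F'$ over $[-r,r]$ gives the correct value $-\frac38T$.

## 5 Summary

For scalar ES with sinusoidal dithers and nonvanishing $(g_1,g_2)$, we described the LD exactly by a supremum over averaged gradients. Short periods lead to a semicircle average and long periods to a running minimum. On compact intervals, long periods remove precisely the local minima of depth less than $\pi$, measured by the rotation of $(g_1,g_2)$. For rippled slopes, we found the smallest period that suffices in the worst case. Discontinuous dithers, simultaneous multidimensional dithers and dynamic maps remain open.

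## 6 Appendix

### 6.1 Proof of Theorem 1

Let $z>y_0$ be a point of the stroke. Denote the expression in braces in (13) by $\mathcal J(k)$, and put $\xi=rk'/k$. Integrating $(k\vartheta)'$ over $[y_0,z]$ and using (6) with $R\equiv1$ gives

$$\vartheta(z)-\mathcal J(k)=\frac1r\int_{y_0}^z k\,\Big[\xi\vartheta+\frac1{\sin\vartheta}-\Lambda(\xi)\Big]\,dy .\tag{20}$$

**1) Upper bound.** By (12), the bracket is nonnegative. Hence $V(z)\le\vartheta(z)$.

**2) Lower bound.** Choose $y_0<y_1<y_2<z$. Let $\xi=\cos\vartheta/\sin^2\vartheta$ on $[y_1,y_2]$ and $\xi=0$ elsewhere. Then

$$k(y)=\exp\Big(-\frac1r\int_y^z\xi(v)\,dv\Big)$$

is admissible. The bracket in (20) vanishes on $[y_1,y_2]$ and is at most $1/\sin\vartheta=r\sigma'$ elsewhere. Therefore

$$\vartheta(z)-\mathcal J(k)\le k(y_1)\big(\sigma(y_1)-s_0\big)+\sigma(z)-\sigma(y_2).$$

On $[y_0,y_2]$, the function $\vartheta$ stays away from $\pi$. So $\xi$ has a lower bound independent of $y_1$, and $k(y_1)$ remains bounded as $y_1\to y_0$. Letting first $y_1\to y_0$ and then $y_2\to z$ yields $V(z)\ge\vartheta(z)$.

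**3) End of the stroke.** We have shown that $V=\vartheta=\sigma+H$ along the stroke, including its end point. The stroke ends when $\vartheta$ first equals $\pi$. If it never ends, it leaves every compact subset of $Y$, and $V=\vartheta<\pi$ everywhere to the right of $y_0$. ∎

### 6.2 Proof of Proposition 1

Let $b$ be the right turning point that occurs between the visits to $a$ and $a^+$. Let $c_+$ and $c_-$ be the functions in (7) for the two strokes, so that

$$c_+(a)=c_-(a^+)=-1,\qquad c_+(b)=c_-(b)=1.$$

Extend both to $\mathbb R$ with slope $1/r$. Put $S(v)=\sqrt{1-v^2}$ on $[-1,1]$ and $S=0$ elsewhere. Then $c_\pm'=1/r\pm H'S(c_\pm)$ on $\mathbb R$. Integrating over the two strokes and subtracting gives the exact relation

$$a^+-a=-r\int_{\mathbb R}H'\,\big(S(c_+)+S(c_-)\big)\,dy .\tag{21}$$

Since $c_\pm'\ge(1-rM)/r$, a change of variables gives

$$M\int_{\mathbb R}S(c_\pm)\,dy\le\delta:=\frac{\pi rM}{2(1-rM)}.$$

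Let $c_0(y)=(y-a-r)/r$. Integration from $a$ shows $|c_+-c_0|\le\delta$. Integration from $b$ then shows $|c_--c_0|\le2\delta$. For any function $c$ with $|c-c_0|\le\eta$, Fubini's theorem yields

$$\int_{\mathbb R}|S(c)-S(c_0)|\,dy\le\int_{\mathbb R}\int_{c_0(y)-\eta}^{c_0(y)+\eta}|S'(v)|\,dv\,dy=4r\eta .$$

Replacing $c_\pm$ by $c_0$ in (21) therefore causes an error of at most $12r^2M\delta$. With $T=2\pi r^2$, this is (14). ∎

### 6.3 Proof of Theorem 2

Put $e=\sigma-\sigma_\infty$ and $d=\sigma_\infty+H\ge0$, so that $\vartheta=e+d$ and $e(y_0)=0$.

**1) Lower bound.** Let $z>y_0$ be a point of the stroke. We have $\sigma(z)>s_0$, and $\sigma(z)>\sigma(y)\ge-H(y)$ for $y_0\le y<z$. Also $\sigma(z)>-H(z)$, since $\vartheta(z)>0$. Hence $e(z)>0$. It follows that $d<\pi$ along the whole stroke, and so $\Delta(z)<\pi$.

**2) Upper bound.** Fix such a $z$ and write $\Delta=\Delta(z)$. Define

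$$\chi(v)=\min\{\sin v,\ \sin(v+\Delta)\}\quad\text{for }0\le v\le\pi-\Delta,$$

let $\chi=0$ for larger $v$, and put $G(v)=\int_0^v\chi$. The sine is concave on $[0,\pi]$, and $0\le d\le\Delta$ on $[y_0,z]$. This gives $\chi(e)\le\sin\vartheta$.

The function $\sigma_\infty$ is Lipschitz and nondecreasing on $[y_0,z]$. By (6) and $R\ge1$, almost everywhere

$$\frac{d}{dy}G(e)=\chi(e)\,e'\le\chi(e)\,\sigma'\le\frac1r .$$

Consequently,

$$G(e(z))\le\frac{z-y_0}{r}.\tag{22}$$

The function $\chi$ is symmetric about $(\pi-\Delta)/2$ on $[0,\pi-\Delta]$. We have $G(v)=1-\cos v$ up to this midpoint, and therefore $G(\pi-\Delta)=2(1-\sin(\Delta/2))$.

**3) Part (i).** At the end point, $e(b)=\pi-d(b)\ge\pi-\Delta(b)$. Inserting this into (22) gives (16).

**4) Part (ii).** If the stroke ended at some $b\le z$, then (16) would imply

$$b-y_0\ge2r(1-\cos\varepsilon)>z-y_0,$$

which is impossible. So it reaches $z$, and (22) gives $G(e(z))\le1-\cos\varepsilon=G(\varepsilon)$. The function $G$ is nondecreasing, and strictly increasing on $[0,\pi-\Delta]$. As $\varepsilon<\pi-\Delta$, we obtain $e(z)\le\varepsilon$. ∎

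### 6.4 Proof of Theorem 3 and Corollary 1

A well with minimal value $m$ is a connected component of $\{H<m+\pi\}$. If two wells intersect, the one with the smaller minimal value is contained in the other. This forces equal minimal values, and so the wells coincide. Distinct wells are thus disjoint. By uniform continuity of $H$ on $K$, there are only finitely many wells in $K$, and likewise only finitely many hills.

The proof has five parts. We locate all periodic solutions, show that wells trap solutions, estimate the multiplier, deduce the theorem, and finally prove the corollary.

**1) Location.** We claim that for every $\eta>0$ and all large $r$, each periodic solution in $K$ lies in a well or hill whose closure is in $K$, with turning points within $\eta$ of its end points.

Otherwise, there are counterexamples with $r_n\to\infty$ and ranges $[a_n,b_n]$, where we may assume $a_n\to a$ and $b_n\to b$. Each range is traversed in both directions. By (5),

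$$\max_{[a_n,b_n]}H-\min_{[a_n,b_n]}H<\pi .\tag{23}$$

By (16), the climbs of both strokes tend to $\pi$. Let $m=\min_{[a,b]}H$. Passing to the limit, we find $H\le m+\pi$ on $[a,b]$, and points $y_1<y_2$ and $y_3<y_4$ in $[a,b]$ with

$$H(y_1)=H(y_4)=m,\qquad H(y_2)=H(y_3)=m+\pi .$$

Suppose that $y_3<y_1$. Then the component of $\{H<m+\pi\}$ containing $y_1$ is a well $W\subset(y_3,y_2)$. As $y_1\in(a,b)$, we have $y_1\in[a_n,b_n]$ for large $n$. By (23), this implies $[a_n,b_n]\subset W$. Hence $W=(a,b)$, which contradicts the choice of the counterexamples.

If $y_1<y_3$, the same argument for $-H$ and the points $y_1<y_3<y_4$ produces a hill. This proves the claim.

The only well or hill contained in the closure of a well $W$ is $W$ itself. Applying the claim to $K=\overline W$, we see that for large $r$ all periodic solutions in $\overline W$ lie in $W$, and that their turning points tend uniformly to the end points of $W$.

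**2) Trapping.** Let $W=(p,q)$ be a well and $z$ a minimizer of $H$ on $W$. Let $\Delta_W$ be the maximum of $H(y_2)-H(y_1)$ over all pairs with

$$p\le y_1\le y_2\le z\qquad\text{or}\qquad z\le y_2\le y_1\le q.$$

The value $\pi$ would require $y_2\in\{p,q\}$, which forces $y_1=y_2$. So $\Delta_W<\pi$. Take $r$ so large that $2r(1-\sin(\Delta_W/2))>|W|$.

By (5), a stroke that contains $z$ ends in $W$. By (16), the next stroke cannot end before it has passed $z$. By induction, a solution that visits $z$ stays in $W$ from then on. Section 2.2 now yields a periodic solution in $\overline W$.

**3) Multiplier.** Consider any periodic solution in $\overline W$, with range $[a,b]$. All limits in this part are taken for $r\to\infty$, uniformly over such solutions. The logarithm of the multiplier is the integral of $rRH'\cos\theta$ over one period. By reflection, it suffices to estimate the contribution $I$ of the rightward stroke. Let this stroke occupy the times $[s_0,s_1]$, with $\theta(s_0)=0$ and $\theta(s_1)=\pi$.

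By Part 1, $\eta:=H(p)-\min\{H(a),H(b)\}\to0$. The definition of $\theta$ and equation (3) give

$$|s_1-s_0-\pi|\le\eta,\qquad \theta(s)\le\pi-(s_1-s)+\eta,\qquad \int_{s_0}^{s_1}\sin\theta\,ds\le\frac{|W|}r .\tag{24}$$

Let $M=\max_{\overline W}|H'|$ and $\delta=\arcsin\big(1/(2r\bar RM)\big)$. By (4), we have $\theta'\ge\frac12$ whenever $\sin\theta\le\sin\delta$. Thus $\theta$ traverses each of $[0,\delta]$ and $[\pi-\delta,\pi]$ once, in a time of at most $2\delta$. Together these two pieces contribute at most

$$4\delta r\bar RM=\frac{2\delta}{\sin\delta}\le\pi$$

to $I$. On the remaining time interval $J$, equation (4) gives $rRH'\cos\theta=(\theta'-1)\cot\theta$. Moreover, $\int_J\theta'\cot\theta\,ds=0$, because $\sin\theta$ has the same value at both ends of $J$. Hence

$$I\le\pi-\int_J\cot\theta\,ds .\tag{25}$$

Split $J$ into $J_-=\{s\in J:\theta>\pi/2\}$ and $J_+=J\setminus J_-$, and fix $\varepsilon\in(0,\pi/2)$. By (24), the time spent with $\theta>\pi-\varepsilon$ is at most $\varepsilon+\eta$. The time spent with $\pi/2\le\theta\le\pi-\varepsilon$ is at most $|W|/(r\sin\varepsilon)$. As $\varepsilon$ is arbitrary, $|J_-|\to0$, and therefore $|J_+|\to\pi$.

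On $J_-$ we have $-\cot\theta\le1/\sin\delta=2r\bar RM$. So this set contributes $o(r)$ to (25). On $J_+$ we have $\cot\theta\ge1/\sin\theta-1$. The Cauchy–Schwarz inequality and (24) then give

$$\int_{J_+}\cot\theta\,ds\ge\frac{r\,|J_+|^2}{|W|}-|J_+| .$$

Thus $I\le-(\pi^2/|W|-o(1))\,r$. Adding both strokes, the multiplier is at most $e^{-\pi^2r/|W|}$ for large $r$.

**4) Conclusion of the theorem.** Suppose that $\overline W$ contains two periodic solutions. All solutions between them stay in $\overline W$. By Part 3, the function $P(x)-x$ has a negative derivative at each of its zeros between the two initial values, end points included. This is impossible for a $\mathcal C^1$ function with two or more zeros on a compact interval.

The periodic solution in $W$ is therefore unique. By Part 1, its range eventually contains the compact set of minimizers of $H$ on $W$. This proves (i).

If $y(s)$ solves (3), then $y(-s)$ solves (3) with $-H$ and $R(-s)$ in place of $H$ and $R(s)$. This exchanges wells with hills and inverts multipliers, which proves (ii). Statement (iii) and the convergence of the turning points follow from Part 1. The statement on $L_\omega$ follows from $L_\omega''=1-P'$.

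**5) The corollary.** The case of several wells follows from (i). Suppose that $W$ is the only well. Every global minimizer is the bottom of a well and thus lies in $W$. Fix one of them, $z$.

There are no points $z\le y_1<y_2$ with $H(y_1)-H(y_2)\ge\pi$. Otherwise, a minimizer of $H$ on $Y\cap[y_1,\infty)$ would be the bottom of a second well. The mirrored statement holds to the left of $z$.

Let $K_0$ be a compact interval containing $z$ and the initial values. Choose a compact interval $K\supset K_0\cup\overline W$ at whose end points $H\ge\max_{K_0}H+\pi$. By compactness, all movements towards $z$ within $K$ have a climb of at most some $\Delta<\pi$. Take $r$ so large that (i) applies and $2r(1-\sin(\Delta/2))>|K|$.

By (5), a stroke that starts in $K_0$ ends in $K$. By (16), a stroke that starts at a turning point in $K$ and is directed towards $z$ passes $z$. If the initial stroke is directed towards $z$ and does not reach it, it ends in $K_0$. Hence one of the first three strokes contains $z$. By Part 2, the solution then stays in $W$ and converges to the unique periodic solution there. ∎

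### 6.5 Proof of Proposition 2 and Theorem 4

**1) Proposition 2.** Suppose that a solution reaches $p$, and consider the first stroke that does so. By (5), it does not contain $q$. So it starts at a turning point $b<q\le y_0$. The preceding rightward stroke starts at some $a\in(p,b)$. As $a\ne y_0$, that stroke is complete.

Since $H'\le0$ on $[p,q]$, equation (7) gives $c'\le1/r$ on the rightward stroke and $c'\ge1/r$ on the leftward one. Hence $b-p\le2r\le b-a$, which contradicts $a>p$.

**2) Sufficiency of (19).** Condition (19) means that $\Delta<\pi$ and $2r(1-\sin(\Delta/2))\ge D$. By (5), every rightward stroke is shorter than $D$. By (16), every complete leftward stroke has length at least $D$.

Hence there is no periodic solution. Moreover, successive right turning points decrease, so every solution is bounded above. Its samples over full periods are monotone and have no finite limit, and so they tend to $-\infty$. Since $|dy/ds|\le r$, the solution itself tends to $-\infty$.

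In the half-line case, the same estimates show that a solution remaining in $[\alpha,\infty)$ is bounded and that this half-line contains no periodic solution. This contradicts Section 2.2.

**3) Necessity of $\Delta<\pi$.** Let $\Delta\ge\pi$. Choose $H\in\mathcal C^1$ that decreases by $\pi$ on $[0,D/2]$ and increases elsewhere, by at least $\pi$ on every interval of length $D/4$ there. Then $H\in\mathcal S(\Delta,D)$, and Proposition 2 provides solutions that are bounded below for every $T$.

**4) Necessity of the bound on $T$.** Let $0<\Delta<\pi$, put $\ell=r(1-\sin(\Delta/2))$, and suppose that $2\ell<D$. Choose $\lambda$ and $\delta$ with

$$\ell<\lambda<\min\{r,D/2\},\qquad 0<\delta<\lambda-\ell .$$

Let $H\in\mathcal C^1$ equal $\Delta$ on $[-\lambda,-\delta]$, be nonincreasing on $[-\delta,0]$, and equal $0$ on $[0,\lambda]$. Outside $[-\lambda,\lambda]$, let it be increasing and gain at least $\pi$ on every interval of length $D/2-\lambda$. Then $H\in\mathcal S(\Delta,D)$.

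Consider a leftward stroke that contains $\lambda$, and reduce its phase to $\phi\in[0,\pi]$. Put $\phi_1=(\pi-\Delta)/2$, so that $\ell=r(1-\cos\phi_1)$. Where $H$ is constant, $-\cos\phi$ grows by $1/r$ per unit of distance.

If the stroke reaches $0$, then $1-\cos\phi\ge\lambda/r$ there, and so $\phi>\phi_1$. If it also reaches $-\delta$, then $\phi>\phi_1+\Delta=\pi-\phi_1$ there. The remaining distance is $r(1+\cos\phi)<\ell$. Thus the stroke ends to the right of $-\lambda$.

The next rightward stroke cannot end in $[-\lambda,\lambda]$. Its climb would be zero, and (16) would give it a length of at least $2r>2\lambda$. By induction, every solution with $y_0\ge\lambda$ stays to the right of $-\lambda$. ∎
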